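# A SHORT PROOF OF THE CONVERGENCE OF ALMOST SIMULTANEOUS BLOCK-ITERATIVE PROJECTION PROCEDURES

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the Butnariu–Censor convergence theorem for almost simultaneous block-iterative projections in consistent finite-dimensional problems. In that theorem the relaxation parameters stay away from 0. They also stay away from 2, unless the feasible set has an interior point, in which case they may reach 2. One estimate proves both assertions at once.

KEY WORDS: Convex feasibility problem, block-iterative projection method, relaxation parameter, reflection, Fejér monotonicity.

C.R. CATEGORIES: G.1.6, G.1.3.

## 1. INTRODUCTION

Let $\{Q_i\mid i\in I\}$ be finitely many nonempty closed convex sets in a real Hilbert space $X$, and let $P_i$ be the orthogonal projection onto $Q_i$. The convex feasibility problem asks for a point of $Q:=\bigcap_{i\in I}Q_i$. The block-iterative projection (BIP) method of Aharoni and Censor [1] seeks one by starting from an arbitrary $x^0\in X$ and setting

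$$x^{k+1}=x^k+\lambda_k\sum_{i\in I}w_k(i)\,(P_ix^k-x^k),\qquad(k\in\mathbb N_0).\tag{1.1}$$

The real numbers $\lambda_k$ are the *relaxation parameters*. Each $w_k$ is a *weight function*, that is, a nonnegative function on $I$ with sum 1. The procedure is *almost simultaneous* if some subsequence of $\{w_k\}$ tends to a weight function $w_*$ all of whose values are positive.

Butnariu and Censor [4, Theorem 4.4] proved that such procedures converge to a point of $Q$ when $\dim X<\infty$, $Q\ne\emptyset$ and the $\lambda_k$ eventually lie in a closed subinterval of $]0,2[$. They also proved that this subinterval may include 2 when $\operatorname{Int}(Q)\neq\emptyset$. Their argument uses the description of the fixed points of $\sum_i w(i)P_i$ from [6], the equality case in the nonexpansiveness of the relaxed operators, and a comparison of the parameters $\lambda$ and $2-\lambda$. It then treats three cases according to the position of a cluster point of $\{\lambda_k\}$.

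The first assertion is also contained in the more general criteria of [1] and [5], which do not admit $\lambda_k=2$. The shortest proof of the whole theorem that we know from the later literature uses the methods of Bauschke and Borwein [2] and consists of two arguments. The first assertion follows from a descent inequality [2, Lemma 3.2(ii)] with coefficient $\lambda_k(2-\lambda_k)$. That coefficient vanishes at 2, so the second assertion takes three further steps:

a) The iterates converge, by Raik's theorem that a sequence which is Fejér monotone with respect to a set with nonempty interior is convergent (see [3, Fact 1]).

b) By continuity of the projections, the limit is a fixed point of $\sum_i w_*(i)P_i$.

c) Every such fixed point lies in $Q$ [6].

In this note these three steps are replaced by one substitution. At an interior point of $Q$, the descent inequality holds along the iterates with coefficient $\lambda_k(2+2t-\lambda_k)$ for some $t>0$. The value 2 is then no longer critical, and the argument for the first assertion proves the second as well.

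The case $t=0$ of our proof is the standard one, and its concluding monotonicity argument goes back to Motzkin and Schoenberg [8]. The device of moving a test point away from an interior point, opposite to the direction of a step, is also known. It underlies Raik's theorem, and it is used to prove finite convergence of modified, overrelaxed algorithms in [3] and by Kolobov, Reich and Zalas [7, Lemmas 3.1 and 3.2], whose estimates are the closest to ours. In [7] the displacement has a prescribed length. We take it proportional to the residual $P_ix^k-x^k$, so that its only effect is to change one constant in the usual inequality.

The theorem is proved in paragraph 3.2, using only the two elementary facts of Section 2. Paragraph 3.4 and Section 4 give by-products that are not needed for it.

## 2. PRELIMINARIES

**2.1** For $x\in X$ and $y\in Q_i$ we have

$$\langle P_ix-x,\;y-x\rangle\ge\|P_ix-x\|^2.\tag{2.1}$$

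Indeed, put $p=P_ix$. The function $s\mapsto\|p+s(y-p)-x\|^2$ attains its minimum over $[0,1]$ at $s=0$. Hence $\langle p-x,y-p\rangle\ge0$, and adding $\|p-x\|^2$ gives (2.1).

**2.2** If $w$ is a weight function, $u_i\in X$ and $\bar u=\sum_i w(i)u_i$, then expanding the squares gives

$$\|\bar u\|^2=\sum_{i\in I}w(i)\|u_i\|^2-\sum_{i\in I}w(i)\|u_i-\bar u\|^2\le\sum_{i\in I}w(i)\|u_i\|^2.\tag{2.2}$$

## 3. A CONVERGENCE ANALYSIS

**3.1** Denote the *residuals* of the procedure by $r_i^k:=P_ix^k-x^k$. Then $\|r_i^k\|=d(x^k,Q_i)$, and (1.1) says that $x^{k+1}$ is the $w_k$-average of the points $x^k+\lambda_kr_i^k$.

**3.2** The following is Theorem 4.4 of [4].

THEOREM *Let $X$ be finite-dimensional, let $Q\ne\emptyset$, and let $\liminf_k\lambda_k>0$. Assume that either*

*i) $\limsup_k\lambda_k<2$, or*

*ii) $\operatorname{Int}(Q)\ne\emptyset$ and $\lambda_k\le2$ for all but finitely many $k$.*

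*Then, for every $x^0\in X$, an almost simultaneous BIP procedure with these relaxation parameters converges to a point of $Q$.*

*Proof* After discarding finitely many steps, we may assume that all $\lambda_k\in\,]0,2]$. Suppose that $z\in Q$ and $t\ge0$ satisfy

$$z-t\,r_i^k\in Q_i,\qquad(i\in I,\ k\in\mathbb N_0).\tag{3.1}$$

Taking $x=x^k$ and $y=z-tr_i^k$ in (2.1) gives $\langle r_i^k,z-x^k\rangle\ge(1+t)\|r_i^k\|^2$. Therefore

$$\|x^k+\lambda_kr_i^k-z\|^2\le\|x^k-z\|^2-\lambda_k(2+2t-\lambda_k)\|r_i^k\|^2,\tag{3.2}$$

and averaging by means of (2.2) yields

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda_k(2+2t-\lambda_k)\sum_{i\in I}w_k(i)\|r_i^k\|^2.\tag{3.3}$$

Every $z\in Q$ satisfies (3.1) with $t=0$, so $\|x^k-z\|$ is nonincreasing for every $z\in Q$. The iterates are therefore bounded, and so are the residuals, since $\|r_i^k\|\le\|x^k-z\|$. Consequently, every $z\in\operatorname{Int}(Q)$ satisfies (3.1) with some $t>0$.

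Under either hypothesis we can thus fix $z$ and $t$ satisfying (3.1) with $\limsup_k\lambda_k<2+2t$. The coefficient $\lambda_k(2+2t-\lambda_k)$ then has a positive lower limit. Since $\|x^k-z\|$ converges, (3.3) forces $w_k(i)\|r_i^k\|^2\to0$ for each $i$.

Along a subsequence on which $w_k\to w_*$, it follows that $d(x^k,Q_i)\to0$ for all $i$. This bounded subsequence has a cluster point $x^*$, which lies in $Q$ because the $Q_i$ are closed. The sequence $\|x^k-x^*\|$ is then nonincreasing and has a subsequence tending to 0. Hence $x^k\to x^*$. ∎

**3.3** Finite dimension was used only to obtain the cluster point. The proof needs no continuity or nonexpansiveness of the projections, no description of fixed points, and no convergent subsequence of relaxation parameters.

**3.4** Because (3.2) concerns one set at a time, the interior condition can be weakened. The next result applies, for instance, to a ball and a hyperplane through its center. There $\operatorname{Int}(Q)=\emptyset$, so Raik's theorem cannot be applied to $Q$.

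PROPOSITION *Theorem 3.2 remains true if the condition $\operatorname{Int}(Q)\ne\emptyset$ in (ii) is replaced by $Q\cap\operatorname{Int}(Q_j)\ne\emptyset$ for one index $j\in I$.*

*Proof* As before, we may assume that all $\lambda_k\in\,]0,2]$. Then the distances to points of $Q$ are nonincreasing and the residuals are bounded. Take $z\in Q\cap\operatorname{Int}(Q_j)$ and $t>0$ such that $z-tr_j^k\in Q_j$ for all $k$. Inequality (3.2) holds with this $t$ for $i=j$, and with $t=0$ for the other indices. Put $\bar r^k=\sum_iw_k(i)r_i^k$. Averaging with the equality in (2.2) gives

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge2t\lambda_kw_k(j)\|r_j^k\|^2+\lambda_k^2\sum_{i\in I}w_k(i)\|r_i^k-\bar r^k\|^2.$$

The left side tends to 0. Along a subsequence on which $w_k\to w_*$, we obtain $r_j^k\to0$ and $r_i^k-\bar r^k\to0$ for every $i$. Taking $i=j$ shows that $\bar r^k\to0$, and so $r_i^k\to0$ for every $i$ along this subsequence. The last paragraph of the proof of Theorem 3.2 now applies. ∎

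## 4. PRACTICAL CONSIDERATIONS

**4.1** The number $t$ can be made explicit. This bounds the time needed to meet a stopping test based on the residuals, even when every $\lambda_k$ equals 2.

PROPOSITION *Let $X$ be any real Hilbert space. Suppose that $Q$ contains the closed ball with center $z$ and radius $\rho\ge0$, and that $R:=\|x^0-z\|>0$. Let all $\lambda_k$ lie in $[a,b]\subset\,]0,2]$, where $b<2$ or $\rho>0$. Then, for $\delta,\eta>0$, the number of indices $k$ for which both $\min_iw_k(i)\ge\delta$ and $\max_id(x^k,Q_i)\ge\eta$ is at most*

$$\frac{R^2}{a\,(2-b+2\rho/R)\,\delta\,\eta^2}.$$

*Proof* By (3.3) with $t=0$, we have $\|r_i^k\|\le\|x^k-z\|\le R$. Hence (3.1) holds with $t=\rho/R$. By (3.3), each of the steps being counted lowers $\|x^k-z\|^2$ by at least $a(2-b+2t)\delta\eta^2$, and no step raises it. Its initial value is $R^2$. ∎
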